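# Sharp Error Bounds for Sparse Estimation via $L_\infty$ Loss under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When two large parts are joined, the largest gap along their interface decides the quality of the fit, and only a few actuators are available to close it. Du, Cao, Hunt, Huo and Shi modeled this task as $\ell_1$-regularized regression with the $\ell_\infty$ loss. Under a restricted eigenvalue (RE) condition and sub-Gaussian noise, they bounded the estimation error by $O(\sigma\sqrt{S\log p})$. They obtained $O(\sigma\sqrt{S\log p/n})$ when every column of the design has $\ell_1$ norm $O(\sqrt n)$.

We prove one bound that contains both results and allows arbitrary independent noise. When $S\log(ep/S)\le n\le p/300$, it gives the exact order of the worst-case error over RE designs. This holds for every i.i.d. noise law and every constraint level at which the truth is likely to be feasible. In particular, we characterize the noise laws for which the rate $\sigma\sqrt{S\log(ep/S)/n}$ holds without the column condition. For Gaussian noise, the estimator can be inconsistent under RE alone, while a bound on the entries of the design can restore consistency. We also show that the penalized form of the estimator adapts to the unknown noise law.

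## 1 Introduction

Composite fuselage sections leave production with small deviations from their nominal shape. Before two sections are joined, actuators push their edges toward each other. Du et al. [5] proposed choosing the actuator forces by minimizing the maximum remaining gap, with an $\ell_1$ penalty that selects a few actuator locations. They analyzed this procedure in a linear model with $n$ observations, $p$ coefficients of which $S$ are nonzero, and sub-Gaussian noise of scale $\sigma$.

Their guarantees have two limitations. (1) Under the RE condition alone, the bound is $O(\sigma\sqrt{S\log p})$, which does not decrease with $n$. (2) The fast rate $O(\sigma\sqrt{S\log p/n})$ needs all absolute column sums of the design to be $O(\sqrt n)$. Dense designs, such as matrices of signs, have column sums of order $n$.

This paper determines what the RE condition guarantees for this estimator. Let $\tau$ be the largest residual allowed. Let $T(u)$ be the distance from $\tau$ to the level that the noise exceeds with probability $u$. We show that the worst-case error has order

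$$
\sup_{0<u\le 1/2}\;T(u)\,\min\left\{1,\ \frac{\sqrt{S\log(ep/S)/n}}{u\sqrt{\log(1/u)}}\right\}. \tag{1}
$$

The upper bound holds for every fixed RE design and needs no symmetry, density or moment assumption on the noise. Its general form also accounts for the column sums, and so contains the bounds of [5]. The lower bound matches (1) up to an absolute constant for each noise law separately.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $X_j$ for the $j$th column of $X$. As in [5], $\|X\|_1=\max_j\|X_j\|_1$ and $\|X\|_\infty=\max_{i,j}|X_{ij}|$. The indicator vector of a set $E$ is $\mathbf 1_E$, the all-ones vector is $\mathbf 1$, and $x_+=\max\{x,0\}$. For a random variable, $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

### 1.2 Outline

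Section 2 recalls the physical model and discusses earlier work. Section 3 states the upper and lower bounds. Section 4 treats the penalized problem. Section 5 evaluates the bounds for specific noise laws, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Physical model

In [5], section $i\in\{1,2\}$ has initial deviation $\psi_i$, and forces $F_i$ displace it by $U_iF_i$. Given a diagonal weight matrix $B$, put $Y=B(\psi_2-\psi_1)$, $X=[BU_1,-BU_2]$ and $\beta=(F_1,F_2)$. The weighted gap is then $Y-X\beta$, and the forces are chosen by solving

$$
\min_\beta\ \|Y-X\beta\|_\infty+\lambda\|\beta\|_1. \tag{2}
$$

Earlier theory for such problems follows two directions.

The first is Chebyshev regression. Knight [7] found the limit law of the unpenalized estimator in fixed dimension. Yi and Neykov [14] proved finite-sample bounds for that estimator and for (2), with rates that can be faster than those of the lasso. They assume independent random rows and uniform noise, and indicate extensions to other bounded laws. Their "critical inequalities" are the constraints whose noise lies near the edge of its support. Our upper bound starts from that idea. We weight all the constraints according to their slack, which lets us handle any fixed RE design and any noise law.

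The second is quantized compressed sensing. Dirksen, Lecué and Rauhut [4] showed, for broad classes of random matrices, that $\ell_1$ minimization under an $\ell_\infty$ constraint has error at most a constant times the constraint level. Under dithered quantization, which produces uniform noise, Moshtaghpour et al. [10] obtained $n^{-1/4}$ decay for consistent basis pursuit with random matrices. Xu and Jacques [13] proved decaying bounds under dithering for every matrix with the restricted isometry property, using a different estimator.

To our knowledge, the worst-case error under the RE condition has not been determined for general noise.

## 3 Theoretical Results

### 3.1 Model in statistical language

Let $Y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ is fixed and $\epsilon_1,\dots,\epsilon_n$ are independent. Let $\mathcal S=\operatorname{supp}(\beta^*)$ and $S=|\mathcal S|\ge1$. The theorems of [5] concern the constrained problem

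$$
\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad\|Y-X\beta\|_\infty\le\tau, \tag{3}
$$

where $\tau>0$ equals $\sqrt n\lambda_0$ in their notation. Throughout, we put

$$
\ell=S\log(ep/S),\qquad \rho=\sqrt{\ell/n},\qquad \pi_\tau=\mathbb P(\|\epsilon\|_\infty>\tau).
$$

Thus $\pi_\tau$ is the probability that $\beta^*$ is infeasible. Note that $\ell\ge\log(ep)$.

### 3.2 Main results

#### 3.2.1 Restricted eigenvalue assumption and slack function

**Assumption 3.1.** Every column satisfies $\|X_j\|\le\sqrt n$, and for some $\gamma>0$,

$$
\|X\nu\|^2\ge\gamma n\|\nu\|^2\quad\text{for all }\nu\in\mathcal C=\{\nu:\|\nu_{\mathcal S^c}\|_1\le\|\nu_{\mathcal S}\|_1\}.
$$

This is the design assumption of [5], where it is called restricted strong convexity. We omit the centering of the columns, which the proofs in [5] do not use. Necessarily $\gamma\le1$.

**Definition 3.2.** The *slack function* of the noise at level $\tau$ is

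$$
T(u)=\sup\Big\{t\in[0,\tau]:\ \min_{i,\pm}\mathbb P(\pm\epsilon_i>\tau-t)\le u\Big\},\qquad 0<u<1,
$$

with $\sup\emptyset=0$. For $0<\mu\le1$, define

$$
R(\mu)=\sup_{0<u\le1/2}T(u)\min\left\{\mu,\ \frac{\rho}{u\sqrt{\log(1/u)}}\right\}.
$$

The function $T$ is nondecreasing, and $T(u)=\tau$ for $u\ge1/2$. The quantity (1) is $R(1)$.

#### 3.2.2 Estimation error upper bounds

**Theorem 3.3.** *Suppose Assumption 3.1 holds, and let $\mu=\min\{1,\sqrt S\,\|X\|_1/n\}$. With probability at least $1-\pi_\tau-2e^{-\ell}$, Problem (3) is feasible and every solution satisfies*

$$
\|\hat\beta-\beta^*\|+\frac{\|\hat\beta-\beta^*\|_1}{\sqrt S}\le\frac C\gamma\,R(\mu).
$$

Since $T\le\tau$, we always have $R(\mu)\le\tau\mu$. At the level $\tau\asymp\sigma\sqrt{\log p}$ used in [5], this recovers their fast rate when $\|X\|_1=O(\sqrt n)$, and it removes the factor $\sqrt S$ from their general bound. This weakest consequence is elementary, since it uses only $\|X(\hat\beta-\beta^*)\|_\infty\le2\tau$. The substance of the theorem is the second term in the minimum, which can give decay in $n$ without any condition on the column sums.

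A bound on the entries of the design lets much rarer noise values contribute.

**Theorem 3.4.** *Suppose Assumption 3.1 holds, $p\ge8$, and $\|X\|_\infty\le K$ with $K\ge1$. Put*

$$
k=(S+K\sqrt S)\log p,\qquad R'=\sup_{0<u\le1/2}T(u)\min\left\{1,\Big(\frac{k}{nu}\Big)^{1/3}\right\}.
$$

*Then the conclusion of Theorem 3.3 holds with $R'$ in place of $R(\mu)$, with probability at least $1-\pi_\tau-2/p$.*

#### 3.2.3 Estimation error lower bound

**Theorem 3.5.** *There are absolute constants $c,\gamma_0>0$ with the following property. Let the $\epsilon_i$ be i.i.d. with any law, let $\tau>0$, and suppose $\ell\le n\le p/300$.*

*(a) There are $X$ and $\beta^*$, with $|\mathcal S|=S$ and satisfying Assumption 3.1 with $\gamma=\gamma_0$, such that with probability at least $1/2-\pi_\tau$, the vector $\beta^*$ is feasible and every solution of (3) satisfies*

$$
\|\hat\beta-\beta^*\|\ge c\,R(1).
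$$

*For this design, Problem (3) is infeasible with probability at least $\pi_\tau/2$.*

*(b) If $\ell\le K^2\le n$, the first assertion of (a) holds for a design with $\|X\|_\infty\le K$, with $T(K/(6n))$ in place of $R(1)$.*

Theorems 3.3 and 3.5(a) together cover every level $\tau$. If $\pi_\tau$ is small, the worst-case error has order $R(1)$. Otherwise, for some RE design, the estimator fails to exist with probability comparable to $\pi_\tau$.

They also show exactly when the column condition of [5] can be dropped. In the range of Theorem 3.5, with $\pi_\tau$ small and $\gamma\le\gamma_0$ fixed, the worst-case error is $O(\sigma\rho)$ **if and only if**

$$
T(u)=O\Big(\sigma\rho+\sigma u\sqrt{\log(1/u)}\Big)\quad\text{uniformly in }0<u\le1/2. \tag{4}
$$

#### 3.2.4 Prediction error bounds

**Theorem 3.6.** *Theorems 3.3, 3.4 and 3.5 remain true with $\|X(\hat\beta-\beta^*)\|/\sqrt n$ in place of $\|\hat\beta-\beta^*\|$.*

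## 4 Algorithm

Problems (2) and (3) are linear programs, and [5] gives an ADMM solver for (2). What remains is the choice of tuning parameter. The bounds above are small only when $\tau$ is close to the largest noise values, so tuning (3) requires knowledge of the noise. Problem (2) avoids this requirement, at the price of a slightly larger cone and of knowing the order of $S$.

**Theorem 4.1.** *Suppose Assumption 3.1 holds on the cone $\{\nu:\|\nu_{\mathcal S^c}\|_1\le2\|\nu_{\mathcal S}\|_1\}$. Let $\lambda=\lambda_1/\sqrt S$ with $0<\lambda_1\le\sqrt\gamma/2$. For each $\tau>0$, with probability at least $1-\pi_\tau-2e^{-\ell}$, every solution of (2) satisfies*

$$
\|\hat\beta-\beta^*\|+\frac{\|\hat\beta-\beta^*\|_1}{\sqrt S}+\frac{\|X(\hat\beta-\beta^*)\|}{\sqrt n}\le C'R(1),
$$

*where $C'$ depends only on $\gamma$ and $\lambda_1$. Under the additional hypotheses of Theorem 3.4, the bound $C'R'$ holds with probability at least $1-\pi_\tau-2/p$.*

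Here $\tau$ appears only in the bound, so it may be chosen to suit the unknown noise law.

## 5 Case study

We evaluate the bounds analytically for two families of noise. The noise is i.i.d., $\gamma\le\gamma_0$ is fixed, and $\ell\le n\le p/300$. Constants may depend on the fixed parameters of each example.

### 5.1 Bounded noise

Suppose $|\epsilon_i|\le\tau$ and, for some $\alpha>0$,

$$
\mathbb P(\pm\epsilon_i>\tau-t)\asymp(t/\tau)^\alpha\qquad(0<t\le\tau).
$$

Then $\pi_\tau=0$, the standard deviation is $\sigma\asymp\tau$, and $T(u)\asymp\sigma u^{1/\alpha}$.

For $\alpha\le1$, the supremum in (1) is attained up to a constant at $u=1/2$. For $\alpha>1$, it is attained up to a constant where the two terms of the minimum meet, at $u\asymp\rho/\sqrt{\log(e/\rho)}$. Hence

$$
R(1)\asymp
\begin{cases}
\sigma\sqrt{S\log(ep/S)/n}, & \alpha\le1,\\[2pt]
\sigma\big(\rho/\sqrt{\log(e/\rho)}\big)^{1/\alpha}, & \alpha>1.
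\end{cases}
$$

Gaussian errors truncated at a fixed number of standard deviations, as after a tolerance inspection, have $\alpha=1$. For them the fast rate holds on every RE design. The difference of two independent uniform errors has $\alpha=2$, and its worst-case rate is $(S/n)^{1/4}$ up to logarithms.

### 5.2 Gaussian noise

Let $\epsilon_i\sim N(0,\sigma^2)$ and $\tau\ge\sigma\sqrt{2\log n}$. At $u=n^{-1/2}$, the minimum in (1) equals 1 and $T(u)\ge\tau-\sigma\sqrt{\log n}$. Therefore $R(1)\asymp\tau$, so RE alone does not give consistency.

Now suppose $\|X\|_\infty\le K$. Fix $\delta\in(0,1/4]$ and choose $\tau$ by $\mathbb P(\epsilon_1>\tau)=\delta/(2n)$, so that $\pi_\tau\le\delta$. The standard normal hazard rate at $x\ge0$ lies between $x$ and $x+1$. Integrating it gives

$$
T(u)\asymp\frac{\sigma\,\big(\log(2nu/\delta)\big)_+}{\sqrt{\log n}}\qquad(0<u\le1/2).
$$

Theorem 3.4 then yields

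$$
\|\hat\beta-\beta^*\|\le C\sigma\,\frac{\log k}{\sqrt{\log n}}. \tag{5}
$$

This tends to zero, for example, when $p$ is polynomial in $n$ and $K,S$ are polylogarithmic. If $\ell\le K^2\le n$, then $k\le2K^4$, and Theorem 3.5(b) shows that (5) is sharp.

### 5.3 Comparisons

Without its column condition, [5] gives $O(\sigma\sqrt{S\log p})$ in each of the following cases.

| Noise | Design | Error proved here | Matching lower bound |
|---|---|---|---|
| Bounded, $\alpha\le1$ | RE | $\sigma\sqrt{S\log(ep/S)/n}$ | Yes |
| Bounded, $\alpha>1$ | RE | $\sigma\big(\rho/\sqrt{\log(e/\rho)}\big)^{1/\alpha}$ | Yes |
| Gaussian | RE | $\sigma\sqrt{\log n}$ | Yes |
| Gaussian | RE, entries bounded by $K$ | $\sigma\log k/\sqrt{\log n}$ | If $\ell\le K^2\le n$ |

### 5.4 Discussions

The factor $\mu$ in Theorem 3.3 is also needed. Suppose $Sb+p-S\le n$, and take columns with disjoint supports. Give each signal column $b$ entries equal to $\sqrt{n/b}$, and each other column one entry equal to $\sqrt n$. Then $\gamma=1$ and $\mu=\sqrt{Sb/n}$. If $\|\epsilon\|_\infty\le\tau/2$, each large positive coefficient can be lowered by $(\tau/2)\sqrt{b/n}$ without losing feasibility, so the error is at least $\tau\mu/2$. We do not claim that $R(\mu)$ is sharp for every noise law when $\mu<1$, or that Theorem 3.4 is sharp in general.

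Our lower bounds concern Problem (3) on its worst design. Special random designs can give faster rates [14]. Under RE-type conditions the lasso attains $\sigma\rho$ for all sub-Gaussian noise [1], so (4) describes when the $\ell_\infty$ loss offers the same guarantee.

## 6 Conclusions

For $S\log(ep/S)\le n\le p/300$, formula (1) is the exact order of the worst-case estimation and prediction errors of the estimator of Du et al. under the RE condition. It replaces their column condition by a necessary and sufficient condition on the noise. The penalized estimator satisfies the same upper bound with a tuning parameter that does not depend on the noise. The exact order under a prescribed bound on the entries or the column sums of the design is not determined here in general.

## Appendix

Appendix A proves the upper bounds and Appendix B proves the lower bounds. We use four standard facts. Below, $q\ge1$, and the $\eta_i$ are independent uniform signs, independent of everything else.

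**(F1)** *Symmetrization and contraction* [9, Lemma 6.3 and Theorem 4.12]. Let $(\varphi_i,\omega_i)$ be independent pairs, where $\varphi_i$ is a random $\omega_i$-Lipschitz function, $\varphi_i(0)=0$ and $\omega_i\in L_q$. For bounded $\mathcal Z\subset\mathbb R^n$,

$$
\Big\|\sup_{z\in\mathcal Z}\Big|\sum_i(\varphi_i-\mathbb E\varphi_i)(z_i)\Big|\Big\|_{L_q}\le4\Big\|\sup_{z\in\mathcal Z}\Big|\sum_i\eta_i\omega_iz_i\Big|\Big\|_{L_q}.
$$

**(F2)** *Concentration* [2]. A nonnegative $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F\|_{L_q}\le\mathbb EF+CL\sqrt q$. A sum of independent centered variables bounded by $K$, with total variance at most $v$, has $L_q$ norm at most $C(\sqrt{vq}+Kq)$.

**(F3)** *Singular values* [3, Theorem II.13]. For an $a\times s$ standard Gaussian matrix with $a\ge s$, each of the events $\sigma_{\max}>\sqrt a+\sqrt s+x$ and $\sigma_{\min}<\sqrt a-\sqrt s-x$ has probability at most $e^{-x^2/2}$.

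**(F4)** *Binomial median* [6]. If the mean of a binomial law is an integer, it is also a median.

## A Proofs of the upper bounds

### A.1 Weighted critical inequalities

**Lemma A.1.** *Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. Let $\omega\in L_q(0,1)$ be positive and put $\Omega(u)=\int_0^u\omega$. Fix $t_0\ge0$, $a>0$ and a bounded set $\mathcal Z\subset\mathbb R^n$, and put*

$$
W=\Big\|\sup_{z\in\mathcal Z}\Big|\sum_i\eta_i\omega(V_i)z_i\Big|\Big\|_{L_q}.
$$

*With probability at least $1-e^{-q}$, every $z\in\mathcal Z$ with $z_i\le t_0+a\Omega(V_i)$ for all $i$ satisfies*

$$
\sum_i(z_i-t_0)_+^2\le8e\,aW.
$$

*Proof.* Let $\varphi_i(x)=\omega(V_i)\,(x-t_0-a\Omega(V_i))_+$. This function is $\omega(V_i)$-Lipschitz and vanishes at 0. For $x\le t_0+a\Omega(1)$, the substitution $y=\Omega(u)$ gives

$$
\mathbb E\varphi_i(x)=\int_0^{\Omega(1)}(x-t_0-ay)_+\,dy=\frac{(x-t_0)_+^2}{2a}.
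$$

By (F1) and Markov's inequality, with probability at least $1-e^{-q}$,

$$
\sup_{z\in\mathcal Z}\Big|\sum_i(\varphi_i-\mathbb E\varphi_i)(z_i)\Big|\le4eW.
$$

If $z$ satisfies the stated constraints, then $\varphi_i(z_i)=0$ for all $i$, and the formula for $\mathbb E\varphi_i$ applies at $x=z_i$. The claim follows. ∎

For $\nu\in\mathbb R^p$ and $\Delta\in\mathbb R$, define

$$
\|(\nu,\Delta)\|_*=\|\nu\|+\frac{\|\nu\|_1}{\sqrt S}+\frac{\|X\nu\|}{\sqrt n}+|\Delta|.
$$

Call $(\nu,\Delta)$ *admissible* if $\|\epsilon-X\nu\|_\infty\le\tau-\Delta$. The admissible pairs form a convex set, which contains $(0,0)$ when $\|\epsilon\|_\infty\le\tau$.

**Lemma A.2.** *Suppose $\|X_j\|\le\sqrt n$ for all $j$, and fix $r>0$. Consider either of the following cases:*

- *Case I: $R=R(\mu)$ for some $\mu\in(0,1]$, $t_0=2R/\mu$ and $q=\ell$.*
- *Case II: the hypotheses of Theorem 3.4 hold, $R=R'$, $t_0=2R$ and $q=\log p$.*

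*With probability at least $1-\pi_\tau-2e^{-q}$, we have $\|\epsilon\|_\infty\le\tau$, and every admissible pair with $\|(\nu,\Delta)\|_*\le r$ satisfies*

$$
\frac1n\sum_i\big(|(X\nu)_i|+\Delta-t_0\big)_+^2\le CRr. \tag{6}
$$

*Proof.* **Coupling.** On an enlarged probability space, write $\tau\pm\epsilon_i$ as its quantile function evaluated at a uniform variable $V_i^\pm$. For each sign, these variables can be taken independent over $i$.

If $T(u)<\tau$, then $\mathbb P(\tau\pm\epsilon_i<t)>u$ for all $t\in(T(u),\tau]$. Hence the $u$-quantile of $\tau\pm\epsilon_i$ is at most $T(u)$. If instead $T(V_i^\pm)=\tau$, we use $\tau\pm\epsilon_i\le2\tau$, which holds on the event $\|\epsilon\|_\infty\le\tau$. On that event, therefore, every admissible pair satisfies

$$
\pm(X\nu)_i+\Delta\le\tau\pm\epsilon_i\le2T(V_i^\pm)\quad\text{for all }i.
$$

Let $\mathcal Z=\{X\nu+\Delta\mathbf 1:\|(\nu,\Delta)\|_*\le r\}$. It suffices to find $\omega$ and $a$ such that

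$$
2T(u)\le t_0+a\Omega(u)\quad(0<u<1),\qquad aW\le CnRr. \tag{7}
$$

Indeed, (6) then follows by applying Lemma A.1 once for each sign and adding the results. The first condition in (7) needs checking only for $u\le1/2$, because $T$ is constant on $[1/2,1)$.

**Two estimates for $W$.** Let $\|\zeta\|_{(S)}$ be the Euclidean norm of the $S$ entries of $\zeta$ that are largest in absolute value. Ordered coordinates are used in [1] in a similar way to obtain the factor $\log(ep/S)$. The remaining entries are at most $\|\zeta\|_{(S)}/\sqrt S$ in absolute value, so

$$
|\langle\zeta,\nu\rangle|\le\|\zeta\|_{(S)}\big(\|\nu\|+\|\nu\|_1/\sqrt S\big).
$$

With $g_i=\eta_i\omega(V_i)$, this gives

$$
\sup_{z\in\mathcal Z}|\langle g,z\rangle|\le r\big(\|X^Tg\|_{(S)}+|\langle g,\mathbf 1\rangle|\big). \tag{8}
$$

For $q'\ge2$, Hölder's inequality gives $\|\zeta\|_{(S)}\le S^{1/2-1/q'}\|\zeta\|_{q'}$. Thus

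$$
\big\|\,\|X^Tg\|_{(S)}\big\|_{L_{q'}}\le\sqrt S\,(p/S)^{1/q'}\max_j\|\langle X_j,g\rangle\|_{L_{q'}}. \tag{9}
$$

**Case I.** Define $\omega$ by $\mathbb P(|N(0,1)|>\omega(u))=u$. Then $g$ is a standard Gaussian vector, and

$$
\Omega(u)\ge u\omega(u)\ge cu\sqrt{\log(1/u)}\qquad(u\le1/2).
$$

By the definition of $R(\mu)$, we have $T(u)\le R/\mu+Ru\sqrt{\log(1/u)}/\rho$. So the first condition in (7) holds with $a=CR/\rho$.

By (9) with $q'=2\log(ep/S)$, the supremum in (8) has expectation at most $Cr\sqrt{n\ell}$. It is $r\sqrt n$-Lipschitz in $g$, because $\|z\|\le r\sqrt n$ on $\mathcal Z$. Fact (F2) with $q=\ell$ gives $W\le Cr\sqrt{n\ell}=Crn\rho$, which proves (7).

**Case II.** Put $u_0=k/n$ and $\omega(u)=\min\{1,(u_0/u)^{2/3}\}$. For $u\le u_0$, we have $T(u)\le R$. For $u_0<u\le1/2$,

$$
T(u)\le R\,(u/u_0)^{1/3}=R\,u\omega(u)/u_0\le R\,\Omega(u)/u_0.
$$

So the first condition in (7) holds with $a=2Rn/k$.

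Here $|g_i|\le1$ and $\mathbb Eg_i^2\le4u_0$. By (F2), both $\langle X_j,g\rangle$ and $\langle\mathbf 1,g\rangle$ have $L_q$ norm at most $C(\sqrt{k\log p}+K\log p)$. Using (8) and (9) with $q'=q$, we obtain

$$
W\le Cr\big(\sqrt{kS\log p}+K\sqrt S\log p\big)\le Crk.
$$

This proves (7). ∎

### A.2 Proof of Theorems 3.3 and 3.4 and the upper bounds in Theorem 3.6

Use Case I of Lemma A.2 for Theorem 3.3. For Theorem 3.4, use Case II and set $\mu=1$. Take $r=C_1R/\gamma>0$, with $C_1$ a large absolute constant, and work on the event of the lemma.

Since $\beta^*$ is feasible, $\|\hat\beta\|_1\le\|\beta^*\|_1$. Hence $\hat\beta-\beta^*\in\mathcal C$, as in [5], and $(\hat\beta-\beta^*,0)$ is admissible.

Suppose that this pair has $*$-norm at least $r$. Scaling it down gives an admissible pair $(\nu,0)$ with $\nu\in\mathcal C$ and $*$-norm exactly $r$. Put $z=X\nu$. Since $\|\nu\|_1\le2\sqrt S\|\nu\|$, Assumption 3.1 gives $r\le4\|z\|/\sqrt{\gamma n}$. Also,

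$$
\frac{\|z\|_1}{n}\le\min\left\{\frac{\|z\|}{\sqrt n},\ \frac{\|X\|_1\|\nu\|_1}{n}\right\}\le\mu r.
$$

The inequality $x^2\le(|x|-t_0)_+^2+2t_0|x|$ and (6) now yield

$$
\frac{\gamma r^2}{16}\le\frac{\|z\|^2}{n}\le CRr+2t_0\mu r=(C+4)Rr.
$$

This is impossible for large $C_1$. Thus $\|(\hat\beta-\beta^*,0)\|_*<r$, which bounds all three errors. ∎

### A.3 Proof of Theorem 4.1

In this proof, constants may depend on $\gamma$ and $\lambda_1$. Use Lemma A.2 in Case I with $\mu=1$, or in Case II. In both cases $t_0=2R$. Take $r=C_1R$ and work on the event of the lemma.

Put $\nu=\hat\beta-\beta^*$ and $\Delta=\tau-\|Y-X\hat\beta\|_\infty$. This pair is admissible. Comparing the objective (2) at $\hat\beta$ and $\beta^*$ gives

$$
\lambda\big(\|\nu_{\mathcal S^c}\|_1-\|\nu_{\mathcal S}\|_1\big)\le\Delta. \tag{10}
$$

Suppose $\|(\nu,\Delta)\|_*\ge r$. Scale the pair down to norm $r$, which preserves admissibility and (10). Write $z=X\nu$ and $x=\|z\|/\sqrt n$.

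We first show that

$$
r\le C(x+|\Delta|). \tag{11}
$$

If $\|\nu_{\mathcal S^c}\|_1\le2\|\nu_{\mathcal S}\|_1$, this follows from the RE condition. Otherwise, (10) gives

$$
\|\nu\|_1\le3\big(\|\nu_{\mathcal S^c}\|_1-\|\nu_{\mathcal S}\|_1\big)\le3\sqrt S\Delta/\lambda_1.
$$

Averaging over signs shows that there is a vector $v$ supported on $\mathcal S$, with entries $\pm\|\nu\|_1/S$, such that

$$
\|Xv\|/\sqrt n\le\|v\|=\|\nu\|_1/\sqrt S\le3\Delta/\lambda_1.
$$

We have $\|(\nu+v)_{\mathcal S}\|_1\ge\|\nu\|_1-\|\nu_{\mathcal S}\|_1$, so $\nu+v\in\mathcal C$. Therefore $\|\nu\|\le\|v\|+(x+\|v\|)/\sqrt\gamma$, and (11) follows.

Next we show that

$$
\Big(\frac1n\sum_i(|z_i|+\Delta)_+^2\Big)^{1/2}\ge\frac{x+|\Delta|}{3}. \tag{12}
$$

If $\Delta\ge0$, the left side is at least $\sqrt{x^2+\Delta^2}$. If $\Delta<0$, then (10) shows that $\nu\in\mathcal C$ and

$$
|\Delta|\le\lambda\|\nu_{\mathcal S}\|_1\le\lambda_1x/\sqrt\gamma\le x/2.
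$$

The left side of (12) is then at least $x-|\Delta|\ge(x+|\Delta|)/3$.

Combining (11), (12), (6) and the triangle inequality gives $cr\le2R+\sqrt{CRr}$. This fails for large $C_1$, which proves the theorem. ∎

## B Proof of the lower bounds

We build a design whose signal columns can shift all the residuals in a group of rows by the same amount. The remaining columns can cancel this shift on any small set of rows, at a smaller $\ell_1$ cost than the shift saves.

### B.1 Construction of the design

Let $\mathcal S=\{1,\dots,S\}$. For an integer $h\ge1$, put

$$
d=\left\lfloor\frac{\log(p/S)}{\log(1100h^2)}\right\rfloor,\qquad b=2h^2d,\qquad m=Sb.
$$

**Lemma B.1.** *If $d\ge1$, there is a matrix $A\in\mathbb R^{m\times p}$ with the following properties.*

1. *$\|A_j\|\le2$ for all $j$, and $A\mathbf 1_{\mathcal S}=\mathbf 1/\sqrt b$.*
2. *$\|A\nu\|\ge c\|\nu\|$ for all $\nu\in\mathcal C$.*
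3. *For every $E\subset\{1,\dots,m\}$ with $|E|\le m/(2h)=hdS$, there is $w\in\mathbb R^p$ such that*

$$
\|w\|_1\le0.95\,S\sqrt b,\qquad\|Aw-1.05\cdot\mathbf 1_E\|_\infty\le0.05.
$$

*Proof.* Since $d\ge1$,

$$
m\ge\frac{Sh^2\log(p/S)}{\log(1100h^2)}\ge ch\ell. \tag{13}
$$

**Step 1: the matrix.** Split the $m$ rows into $S$ blocks of size $b$. Define $D\in\mathbb R^{m\times p}$ as follows. Its first $S$ columns are the block indicators divided by $\sqrt b$. For each block and each $d$-element subset of that block, add as columns a $0.01$-net of the unit sphere on those coordinates, with at most $201^d$ points. This uses at most

$$
S\Big(1+\binom bd201^d\Big)\le S\big(1+(402eh^2)^d\big)\le S(1100h^2)^d\le p
$$

columns. Set the remaining columns to zero.

Let $P$ be the orthogonal projection onto $\mathbf 1_{\mathcal S}^\perp$ in $\mathbb R^p$. Let $Q$ be the orthogonal projection onto the vectors in $\mathbb R^m$ that sum to zero on every block. Let $G\in\mathbb R^{m\times p}$ have independent $N(0,1/m)$ entries. For a small absolute constant $\theta>0$, put

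$$
A=D+\theta\,QGP.
$$

**Step 2: choice of $G$.** There are at most $e^{h\ell}$ sets of $hS$ columns. By (13), (F3) and a union bound, with probability at least $3/4$ all the corresponding submatrices of $G$ have operator norm at most $C$. Splitting a vector into groups of $hS$ coordinates, in decreasing order of magnitude, then gives

$$
\|G\nu\|\le C\big(\|\nu\|+\|\nu\|_1/\sqrt{hS}\big)\quad\text{for all }\nu. \tag{14}
$$

Put $s=\lfloor c_1S\rfloor$, where $c_1\le1/100$ is a small absolute constant, and suppose $s\ge1$. For a set $J$ of $s$ columns, let $\Pi_J$ project onto the orthogonal complement of $\{D_j:j\in\mathcal S\cup J\}$. Its rank is at least $m-S-s\ge m/3$. For $\nu$ supported on $J$,

$$
\Pi_JA\nu=\theta\,\Pi_JGP\nu,\qquad\|P\nu\|^2\ge(1-s/S)\|\nu\|^2.
$$

The vectors $P\nu$ range over a fixed subspace of dimension $s$. By (F3) with $x=\sqrt m/10$, we have $\|A\nu\|\ge\theta\|\nu\|/4$ for all such $\nu$, except with probability $e^{-m/200}$.

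For small $c_1$, (13) gives $\log\binom ps\le c_1\log(e/c_1)\,\ell\le m/400$. Also $m\ge2/c_1$, so $e^{-m/400}\le1/2$. Thus, with probability at least $1/2$,

$$
\|A\nu\|\ge\theta\|\nu\|/4\quad\text{for all }s\text{-sparse }\nu. \tag{15}
$$

Fix a matrix $G$ satisfying (14), and also (15) if $s\ge1$. For small $\theta$, property 1 follows from (14) and $P\mathbf 1_{\mathcal S}=0$.

**Step 3: the RE condition.** Let $\nu\in\mathcal C$ be nonzero. Consider the unit vector $y=S^{-1/2}\sum_{j\in\mathcal S}\operatorname{sign}(\nu_j)D_j$, with $\operatorname{sign}(0)=1$. It satisfies $Qy=0$. For $j\notin\mathcal S$, we have $|\langle y,D_j\rangle|\le\sqrt{d/(bS)}\le1/\sqrt{2S}$. Hence

$$
\|A\nu\|\ge\langle y,D\nu\rangle\ge\frac{\|\nu_{\mathcal S}\|_1-\|\nu_{\mathcal S^c}\|_1/\sqrt2}{\sqrt S}\ge\frac{\|\nu\|_1}{7\sqrt S}. \tag{16}
$$

If $s=0$, then $S<1/c_1$ and property 2 follows.

Otherwise we use Maurey's sampling argument, as in [8, 11]. Let $\tilde\nu$ be the average of $s$ independent vectors, each equal to $\|\nu\|_1\operatorname{sign}(\nu_j)e_j$ with probability $|\nu_j|/\|\nu\|_1$. Then $\tilde\nu$ is $s$-sparse with mean $\nu$. By (15) and (16),

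$$
\frac{\theta^2}{16}\|\nu\|^2\le\mathbb E\|A\tilde\nu\|^2\le\|A\nu\|^2+\frac{4\|\nu\|_1^2}{s}\le C\|A\nu\|^2.
$$

This proves property 2.

**Step 4: representing sparse vectors.** Let $y\in\mathbb R^m$ have at most $hdS$ nonzero entries. In each block, split its support into pieces of size $d$ and at most one smaller piece. There are at most $2hS$ pieces, and they lie in distinct $d$-element subsets of the blocks.

By successive approximation, the restriction $y_I$ to a piece $I$ is a combination of the corresponding net points, with coefficients of $\ell_1$ norm at most $\|y_I\|/0.99$. Adding these representations gives a vector $w(y)$, vanishing on $\mathcal S$, with

$$
Dw(y)=y,\qquad\|w(y)\|\le\frac{\|y\|}{0.99},\qquad\|w(y)\|_1\le\sum_I\frac{\|y_I\|}{0.99}\le2\sqrt{hS}\,\|y\|. \tag{17}
$$

Since $Pw(y)=w(y)$, inequality (14) gives

$$
\|y-Aw(y)\|\le C\theta\|y\|. \tag{18}
$$

For $y=1.05\cdot\mathbf 1_E$ we need a sharper estimate. In a block containing $dx$ points of $E$,

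$$
\sum_I\sqrt{|I|}=\sqrt d\,\Big(\lfloor x\rfloor+\sqrt{x-\lfloor x\rfloor}\Big)\le\sqrt d\,(x+1/4).
$$

Summing over the blocks and using $h\sqrt d=\sqrt{b/2}$, we obtain

$$
\|w(1.05\cdot\mathbf 1_E)\|_1\le\frac{1.05}{0.99}\cdot\frac54\,hS\sqrt d\le0.94\,S\sqrt b. \tag{19}
$$

**Step 5: correcting the perturbation.** We iterate the representation to obtain a form of the quotient property of [12]. Let $\xi_0=1.05\cdot\mathbf 1_E$. Given $\xi_i$, let $y_i$ keep its $hdS$ largest entries in absolute value, and put $\xi_{i+1}=y_i-Aw(y_i)$. Then $y_0=\xi_0$. For small $\theta$, (18) gives

$$
\sum_{i\ge1}\|\xi_i\|\le C\theta\sqrt{hdS}.
$$

Set $w=\sum_{i\ge0}w(y_i)$. By telescoping, $\xi_0-Aw=\sum_{i\ge1}(\xi_i-y_i)$. Moreover, $\|\xi_i-y_i\|_\infty\le\|\xi_i\|/\sqrt{hdS}$. Together with (17) and (19), this yields

$$
\|\xi_0-Aw\|_\infty\le C\theta,\qquad\|w\|_1\le(0.94+C\theta)S\sqrt b.
$$

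These constants do not depend on $\theta$, so a small absolute $\theta$ gives property 3. ∎

### B.2 Proof of Theorem 3.5 and the lower bounds in Theorem 3.6

**A bound for given parameters.** Fix $h$ with $d\ge1$, and an integer $N\ge1$ with $Nm\le n$. Let $X$ consist of $N$ stacked copies of $\frac12\sqrt{n/N}\,A$, followed by zero rows. By Lemma B.1, it satisfies Assumption 3.1 with an absolute constant $\gamma_0$, and $\|X\|_\infty\le\sqrt{n/N}$.

Put $t=T(1/(2hN))$. We claim that for some $\beta^*$ with support $\mathcal S$, with probability at least $1/2-\pi_\tau$, the vector $\beta^*$ is feasible and every solution satisfies

$$
\|\hat\beta-\beta^*\|\ge0.05\,t\sqrt{Nm/n}. \tag{20}
$$

We may assume $t>0$. The maps $t\mapsto\mathbb P(\pm\epsilon_1>\tau-t)$ are left-continuous, so for one of the two signs this probability is at most $1/(2hN)$. Changing the signs of both $X$ and $\epsilon$ leaves (3) unchanged. After replacing $X$ by $-X$ if necessary, we may therefore assume that the sign is $+$.

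Let $E$ be the set of rows of $A$ for which at least one of the $N$ copies has noise greater than $\tau-t$. Each row belongs to $E$ independently, with probability at most $1/(2h)$. By (F4), $|E|\le m/(2h)$ with probability at least $1/2$. Assume this event and $\|\epsilon\|_\infty\le\tau$.

With $w$ from Lemma B.1, put

$$
\beta^*=t\sqrt{Nb/n}\,\mathbf 1_{\mathcal S},\qquad\beta=t\sqrt{N/n}\,w.
$$

The vector $\beta^*$ is deterministic. On each copy of $A$, we have $X(\beta^*-\beta)=\frac t2(\mathbf 1-Aw)$. We check that the residual $Y-X\beta=\epsilon+X(\beta^*-\beta)$ lies in $[-\tau,\tau]$ on every row:

- On copies of rows outside $E$, the added term lies in $[0,t]$, and $-\tau\le\epsilon_i\le\tau-t$.
- On zero rows, the residual is $\epsilon_i$.
- On copies of rows in $E$, the added term lies in $[-t/20,0]$, so the residual is at most $\tau$.

It remains to check the lower constraint on copies of rows in $E$. If $N=1$, these rows have $\epsilon_i>\tau-t\ge0$, so the constraint holds.

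If $N>1$, some copies may have noise near $-\tau$. We handle them by choosing $w$ so that $Aw=1$ exactly on $E$. Run Step 5 of Lemma B.1 with $\xi_0=\mathbf 1_E$. At each stage $i\ge1$, represent separately the restriction of $\xi_i$ to $E$ and its $hdS$ largest entries outside $E$. Both vectors have at most $hdS$ nonzero entries, so (17) and (18) apply to each, and only the constants multiplying $\theta$ change. All the remainders $\xi_i-y_i$ now vanish on $E$. For a sufficiently small absolute $\theta$, this gives

$$
\|w\|_1\le0.95\,S\sqrt b,\qquad (Aw)_i=1\ \ (i\in E),\qquad |(Aw)_i|\le0.05\ \ (i\notin E).
$$

With this choice the added term is zero on all copies of rows in $E$, and the other checks are unchanged.

Thus $\beta$ is feasible, and $\|\hat\beta\|_1\le\|\beta\|_1\le0.95\|\beta^*\|_1$. It follows that

$$
\sqrt S\,\|\hat\beta-\beta^*\|\ge\|\beta^*\|_1-\|\hat\beta_{\mathcal S}\|_1\ge0.05\,\|\beta^*\|_1,
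$$

which is (20). Since $\hat\beta-\beta^*\in\mathcal C$, Assumption 3.1 gives the same bound for the prediction error, multiplied by $\sqrt{\gamma_0}$.

**The available values of $h$.** Put

$$
M_h=\frac{2Sh^2\log(p/S)}{\log(1100h^2)}.
$$

This sequence increases to infinity, with $M_1\le\ell/2$ and $M_{h+1}\le4M_h$. For $\ell\le x\le n$, let $h(x)$ be the largest $h$ with $M_h\le x/2$. Then $M_{h(x)}>x/8$.

Every $h\le h(n)$ has $d\ge1$. Otherwise $1100h^2>p/S\ge300$, and monotonicity of $y/\log y$ for $y\ge e$ would give $M_h>p/550>n/2$. Hence the corresponding number of rows $m=m_h$ satisfies $M_h/2\le m_h\le M_h$.

**Part (a).** Take $N=1$. Choose $u\le1/2$ at which the expression in (1) is at least $R(1)/2$, and put $h=\min\{\lfloor1/(2u)\rfloor,h(n)\}$. Then $t=T(1/(2h))\ge T(u)$.

If $h=h(n)$, then $m_h\ge n/16$. Otherwise $1/(4u)\le h\le1/(2u)$, and

$$
\sqrt{m_h/n}\ge\frac{c\rho h}{\sqrt{\log(2h)}}\ge\frac{c\rho}{u\sqrt{\log(1/u)}}.
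$$

In both cases, the right side of (20) is at least $cR(1)$.

At least half the rows of this design are zero. Problem (3) is infeasible if $|\epsilon_i|>\tau$ on any of them, and this event has probability at least $\pi_\tau/2$.

**Part (b).** Take $h=h(K^2)$, so that $K^2/16\le m\le K^2/2$, and take $N=\lfloor n/m\rfloor$. Then $Nm\ge n/2$ and $\|X\|_\infty\le\sqrt{2m}\le K$. Since $m\ge2h^2$,

$$
\frac1{2hN}\ge\frac{m}{2hn}\ge\frac{\sqrt{m/2}}{n}\ge\frac K{6n}.
$$

The right side of (20) is therefore at least $c\,T(K/(6n))$. ∎
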